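# Deep Network with Learning Rate Selecting an Arbitrary Learning Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Networks with Floor and ReLU activation functions have super approximation power, but it has been open whether training can use this power. We show that plain stochastic gradient descent (SGD) on such a network can reproduce every learning algorithm, and that the learning rate alone decides which one. Divide $[0,1]^d$ into $K^d$ cells, let the labels take $Q$ values, and suppose $QK^d\le N^L$. For any number of steps and any accuracy, a fully connected Floor-ReLU network with width $\max\{d+1,2N+3\}$ and depth $L+10$ has one initialization from which every map from data to predictors at this resolution is reproduced at some constant learning rate. The size depends neither on the algorithm nor on the sample size, whereas a ReLU network needs size exponential in the sample size. With sine in place of ReLU, two neurons behind a Floor layer suffice, from almost every initialization. For kernel methods, polynomial precision is enough. In particular, SGD trains a Floor-ReLU network with depth $dL+10$ in polynomial time to a uniform error $\mathcal O(d^{\alpha/2}N^{-\alpha L})$ on Hölder functions of order $\alpha$.

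## 1 Introduction

Very small networks can represent very many functions. Shen, Yang and Zhang (2020a) introduced Floor-ReLU networks, in which each hidden neuron applies $\lfloor\cdot\rfloor$ or $\sigma(\cdot)=\max\{0,\cdot\}$. They proved that width $\mathcal O(N+d)$ and depth $\mathcal O(dL)$ give an error $\mathcal O(\sqrt d\,N^{-\sqrt L})$ for Lipschitz functions on $[0,1]^d$. Their weights are written down from the target function. They left open whether an optimization algorithm can reach this accuracy and whether the resulting networks can generalize. Since Floor has zero derivative, they regarded standard SGD as infeasible.

Behind these problems lies a broader question. *A small network can approximate every function. Can a small network, trained by SGD, approximate every learning algorithm?* This paper gives a positive answer.

Let $\phi(x;\theta)$ be the output of a network, where $\theta$ collects all weights and biases. Given examples $(x_1,y_1),\dots,(x_n,y_n)$, SGD with the square loss and a constant learning rate $\eta>0$ computes

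$$\theta_t=\theta_{t-1}-\eta\,\big(\phi(x_t;\theta_{t-1})-y_t\big)\,\nabla_\theta\phi(x_t;\theta_{t-1}).\tag{1}$$

The update applies to all parameters. The gradient is computed by backpropagation with derivative zero for Floor, so no surrogate gradient is used.

Fix integers $K,Q\ge2$. Labels lie in $\mathcal Y=\{0,\frac1{Q-1},\dots,1\}$. For $x\in[0,1]^d$, put

$$[x]=\big\lfloor (K-1)x+\tfrac12\big\rfloor\in\mathcal X=\{0,1,\dots,K-1\}^d .$$

The sets on which $[x]$ is constant are called *cells*. Their diameter is at most $\sqrt d/(K-1)$. The *history* at time $t$ is $h_t=(([x_1],y_1),\dots,([x_t],y_t))$. A *learning rule* is an arbitrary map $A$ that assigns a predictor $A_h:\mathcal X\to[0,1]$ to each nonempty history $h$. We say that SGD *reproduces $A$ for $n$ steps within $\varepsilon$* if, for every sequence of examples in $[0,1]^d\times\mathcal Y$,

$$|\phi(x;\theta_t)-A_{h_t}([x])|\le\varepsilon\qquad\text{for all }x\in[0,1]^d\text{ and }t=1,\dots,n .$$

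**Theorem 1.1.** *Given $d,N,L\in\mathbb N^+$ with $N\ge2$, there is a fully connected Floor-ReLU architecture with width $\max\{d+1,2N+3\}$ and depth $L+10$ that has the following property. For any $K,Q$ with $QK^d\le N^L$, any $n\in\mathbb N^+$ and any $\varepsilon\in(0,1)$, there is one initialization $\theta_0$ such that, for every learning rule $A$, SGD reproduces $A$ for $n$ steps within $\varepsilon$ for all learning rates in some nonempty open interval.*

With $N=2$, the number of neurons is $\mathcal O(\log(QK^d))$, which is proportional to the number of bits in a single example. The sample size, memory and running time of the algorithm do not enter.

The initialization in Theorem 1.1 is designed. With sine in place of ReLU, no design is needed and the size can be fixed. Consider

$$\phi(x;u,w,b)=\sin\big(w\sin(u\cdot([x],1))+b\big),\qquad (u,w,b)\in\mathbb R^{d+1}\times\mathbb R\times\mathbb R.\tag{2}$$

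This network consists of two sine neurons and a Floor layer computing $[x]$. The parameters of the Floor layer receive zero gradient.

**Theorem 1.2.** *For Lebesgue almost every initial value of $(u,w,b)$, the following holds for all $K,Q,n$. Let $\eta$ be uniformly distributed on $[1,T]$. As $T\to\infty$, the predictions of SGD, indexed by all histories of length $1,\dots,n$ and all cells, converge jointly in law to independent copies of $\sin U$, where $U$ is uniform on $[0,2\pi]$.*

*Consequently, for every learning rule $A$ and every $\varepsilon>0$, the learning rates at which SGD reproduces $A$ for $n$ steps within $\varepsilon$ have positive density in $[1,\infty)$.*

Thus one Gaussian draw of $d+3$ parameters almost surely serves for every algorithm, resolution, sample size and accuracy.

Both theorems transfer the guarantees of any estimator to SGD. Write $\omega_f(r)=\sup\{|f(x)-f(x')|:\|x-x'\|_2\le r\}$.

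**Corollary 1.3.** *Take $Q=2$, $\varepsilon\in(0,1)$, and a network and initialization from Theorem 1.1 or 1.2. Let the examples be independent, with $x_t\sim\mu$ and $\Pr(y_t=1\mid x_t)=f(x_t)$. For every distribution $\mu$ and every measurable $[0,1]$-valued estimator $\hat f$ based on $n$ examples, there is a learning rate such that*

$$\mathbb E\|\phi(\cdot;\theta_n)-f\|_{L^2(\mu)}^2\le\mathbb E\|\hat f-f\|_{L^2(\mu)}^2+(n+2)\,\omega_f\Big(\frac{\sqrt d}{K-1}\Big)+3\varepsilon$$

*simultaneously for all continuous $f:[0,1]^d\to[0,1]$.*

An arbitrary rule takes exponentially many bits to specify. For kernel methods, polynomially many suffice. Given a symmetric function $\kappa:\mathcal X\times\mathcal X\to[-1,1]$, which absorbs the step size, define the real-valued *kernel rule* by

$$f_0=0,\qquad f_t=f_{t-1}-\big(f_{t-1}([x_t])-y_t\big)\,\kappa(\cdot,[x_t]).\tag{3}$$

**Theorem 1.4.** *Take the architecture of Theorem 1.1 and assume only $K^d\le N^L$. For any $Q$, $n$ and $\varepsilon\in(0,1)$, there is one initialization from which every kernel rule is reproduced for $n$ steps within $\varepsilon$ at some learning rate. The initialization and the learning rates are rational, with bit length polynomial in $n$, $N^L$ and $\log(Q/\varepsilon)$. Each update may be rounded to polynomially many binary places, so training takes polynomial time.*

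If $\kappa$ is the identity matrix, rule (3) stores the latest label seen in each cell. Taking $K=N^L$ and replacing $L$ by $dL$ gives the next corollary.

**Corollary 1.5.** *Let $K=N^L$, and fix $Q,n,\varepsilon$. There are a Floor-ReLU architecture with width $\max\{d+1,2N+3\}$ and depth $dL+10$, an initialization and a learning rate with the following property. For every continuous $f:[0,1]^d\to[0,1]$ and every sequence of $n$ examples that meets all cells and satisfies $|y_t-f(x_t)|\le\frac1{Q-1}$,*

$$|\phi(x;\theta_n)-f(x)|\le\omega_f\big(2\sqrt d\,N^{-L}\big)+\tfrac1{Q-1}+\varepsilon\qquad\text{for all }x\in[0,1]^d.$$

*Training takes time polynomial in $n$ and $\log(Q/\varepsilon)$.*

The last two terms can be made arbitrarily small without enlarging the network. Hence the trained network has a better rate than the network whose existence was proved by Shen et al. (2020a).

Section 2 discusses the scope of these results, proves lower bounds and reviews earlier work. Section 3 derives Theorems 1.1 and 1.4 from Proposition 3.1, which is proved in Section 4. Section 5 proves Theorem 1.2, and Section 6 concludes.

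## 2 Discussion

### 2.1 Scope of the results in machine learning

The error of a trained network is usually split into approximation, optimization and generalization terms. Corollary 1.3 bounds the total error of the network that SGD actually returns.

*Proof of Corollary 1.3.* Put $\omega=\omega_f(\sqrt d/(K-1))$, and let $x\sim\mu$ be a test point. Resample each $x_t$, and also $x$, independently from $\mu$ conditioned on its cell. Call the new points $x_t'$ and $x'$. Let $Z$ be the value at $x'$ of $\hat f$ trained on $(x_t',y_t)_{t\le n}$.

The average of $Z$ over the resampling depends only on $h_n$ and $[x]$. Call it $A_{h_n}([x])$, and define $A$ arbitrarily elsewhere. This rule does not depend on $f$. By Jensen's inequality,

$$\mathbb E\big(A_{h_n}([x])-f(x)\big)^2\le\mathbb E(Z-f(x))^2\le\mathbb E(Z-f(x'))^2+2\omega.$$

Couple $y_t$ with a label $y_t'$ of conditional mean $f(x_t')$ so that $\Pr(y_t\ne y_t')\le\omega$. The sample $(x_t',y_t')_{t\le n}$ has the original law, and the loss lies in $[0,1]$. Hence $\mathbb E(Z-f(x'))^2$ exceeds the risk of $\hat f$ by at most $n\omega$. Reproducing $A$ within $\varepsilon$ adds at most $3\varepsilon$. ∎

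For Hölder functions of fixed order and constant, take $\varepsilon=\mathcal O(1/n)$ and $K$ polynomial in $nd$. The additional error is then $\mathcal O(1/n)$, and the Floor-ReLU network has $\mathcal O(d\log(2nd))$ neurons. So, for a given $\mu$, SGD attains the minimax risk of every subclass up to $\mathcal O(1/n)$, always from the same initialization.

Shen et al. (2020a) asked whether regularization adapted to the problem can free the generalization error of Floor-ReLU networks from the curse of dimensionality. In this model it can whenever any estimator can, with the learning rate as the regularizer.

### 2.2 Floor-ReLU networks versus ReLU networks

**Proposition 2.1.** *Fix $K,Q,n$. Suppose that SGD on a given architecture can reproduce every learning rule for $n$ steps within every $\varepsilon>0$, where both $\theta_0$ and $\eta$ may depend on the rule and on $\varepsilon$.*

*(i) If it is a ReLU architecture with $W$ parameters, then $W\ge c\,(QK^d)^{n/2}/\sqrt n$ for an absolute constant $c>0$.*

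*(ii) If it is a Floor-ReLU architecture, then it has at least $d\log_2K$ hidden neurons.*

*Proof.* (i) Goldberg and Jerrum (1995) proved that a class of sets has VC-dimension $\mathcal O(kT)$ if it has $k$ real parameters and membership is decided by $T$ arithmetic operations and comparisons. Consider the sets of data sequences for which $\phi(0;\theta_n)>1/2$, with parameters $(\theta_0,\eta)$. Here $k=W+1$ and $T=\mathcal O(nW)$. Choose one data sequence for each history of length $n$. These $(QK^d)^n$ sequences are shattered, which gives the bound.

(ii) We use the parity argument of Lubin, Vielma and Zadik (2022). Choose one point in each cell. For each point, record the parities of the Floor neurons and which ReLU neurons have nonnegative input. With fewer than $d\log_2K$ neurons, two points $x,x'$ have the same record.

By induction on the layers, the value of each neuron at $(x+x')/2$ is the average of its values at $x$ and $x'$. The same then holds for $\phi$. Number the cells, and consider the predictor with value $3^{-m}$ on cell $m$. Since $3^{-m}+3^{-m'}\ne2\cdot3^{-m''}$ whenever $m\ne m'$, this predictor cannot be approximated arbitrarily well. ∎

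Thus the number of neurons in Theorem 1.1 is optimal up to a constant factor when $Q\le K^d$.

### 2.3 Further interpretation

The theorems describe what SGD can do in principle, and they have four limitations.

1. For $\varepsilon<1/2$, there are $2^{(QK^d)^n}$ rules of which no two can share a learning rate. Some learning rates in Theorems 1.1 and 1.2 therefore need exponentially many bits. Even the polynomial precision of Theorem 1.4 is far beyond standard floating point.
2. The Floor-ReLU initialization depends on $K,Q,n,\varepsilon$ and contains weights of very different magnitudes.
3. Theorem 1.2 concerns large learning rates, and we give no bound on how large they must be.
4. The labels take finitely many values. Rounding them makes the weights depend discontinuously on $f$, so there is no conflict with the lower bound of DeVore, Howard and Micchelli (1989) for continuous weight selection.

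### 2.4 Discussion of earlier work

**Super approximation.** After Floor-ReLU networks, Shen et al. (2020b) obtained exponential rates with three hidden layers, and Yarotsky (2021) obtained arbitrary accuracy at fixed size with elementary activation functions. Recent work treats geometric rates in depth (Zhang, Shen and Xu, 2026), parameter magnitude (Li et al., 2026) and bit complexity (Cheng, Wang and Wang, 2026). Yarotsky (2023) showed that formulas like (2) can fit any values on a finite set. To our knowledge, none of these works produces the weights by a gradient method.

**Universality of SGD.** The closest results are those of Abbe and Sandon (2020) and Abbe et al. (2021), who show that SGD can simulate any polynomial-time learner. Welper (2020) proves a related theorem. In these works the learner is built into the network and its initialization, and the size grows with the resources of the learner. For unrestricted learners, Abbe et al. use arbitrary differentiable models whose number of parameters grows with the sample size. Goel et al. (2022) use a random initialization that finds a given short program with small probability. Here the size is independent of the learner and the sample size, one initialization serves all learners, and each example costs one step.

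**Few parameters and step sizes.** Yarotsky (2024) constructs non-elementary two-parameter models for which gradient flow learns most targets. He also proves that gradient flow cannot learn all targets when there are fewer parameters than target dimensions. Sharma (2026) stores a code in a constant step size and obtains fat-shattering dimension $\Omega(H\log k)$ for $H$ steps on piecewise quadratic objectives with $k$ branches. In our theorems, the learning rate shatters exponentially many data sequences in the number of steps.

**Borrowed tools.** Our table lookup adapts the bit extraction of Bartlett, Maiorov and Meir (1998) and Shen et al. (2020a). Fitting data through Kronecker's theorem follows Yarotsky (2021). Shielding a computation from training by flat activations appears in Abbe and Sandon (2020). The effect of rescaling ReLU neurons on SGD was noted by Neyshabur, Salakhutdinov and Srebro (2015).

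## 3 Reproduction of learning rules

### 3.1 Notations

- Depth is the number of hidden layers, and width is the maximal size of a hidden layer.
- We put $M=K^d$ and identify $\mathcal X$ with $\{0,\dots,M-1\}$ through $m=\sum_iK^{i-1}[x]_i$.
- The empty history is $\emptyset$, and $|h|$ is the length of $h$. Appending $(m,y)$ to $h$ gives the history $(h,m,y)$.
- Numbers are *rationally independent* if they are linearly independent over $\mathbb Q$. *Kronecker's theorem* states that, if $\zeta\in\mathbb R^k$ has rationally independent entries, then $\{u\zeta:u>u_0\}$ is dense modulo $\mathbb Z^k$ for every $u_0$.

### 3.2 Proof of Theorem 1.1

The construction has three parts.

1. We reduce SGD on the whole network to a recursion for two numbers $s$ and $p$.
2. The number $s$ tags the labels, and the update of $p$ is quadratic. As a result, each pair of a history and a cell gets its own leading monomial.
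3. As the learning rate varies, the corresponding signals move at rationally independent speeds. Modulo one, they can therefore be steered to any prescribed values.

We first state the reduction. Assume $M\le N^L$. Fix $P,D\in\mathbb N^+$, rationals $a,b,\nu,\gamma,s_0$, and positive rationals $c_0,\dots,c_{N^L-1}$. We call these numbers, together with $K$ and $Q$, the *constants*. Define

$$\mathcal R(z)=b+\frac aP\Big(\lfloor P(\nu z+\gamma)\rfloor-P\lfloor\nu z+\gamma\rfloor+\tfrac12\Big).$$

Thus $\mathcal R(z)=b+a(k+\frac12)/P$ when the fractional part of $\nu z+\gamma$ lies in $[\frac kP,\frac{k+1}P)$.

We consider two schemes with a parameter $\tau\in[1,2]$ and a state $(s,p)$ that starts at $(s_0,1)$. The *address* of cell $m$ is $j=m+M(\lfloor s\rfloor\bmod Q)$. The prediction on that cell is $\mathcal R(z)$, with $z$ given below. An example $(m,y)$ has residual $r=\mathcal R(z)-y$ and changes the state as follows:

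$$\begin{aligned}
&\text{cubic scheme:}&&z=c_jp^3,&&(s,p)\mapsto\big(s-\tau(Q-1)rp^3,\ \ p-\tau rc_jp^2\big),\\
&\text{linear scheme:}&&z=c_jp,&&(s,p)\mapsto\big(s,\ \ p-\tau rc_j\big).
\end{aligned}$$

Call $\tau$ *admissible* if the following hold for every cell, in every state reached in at most $n$ steps:

- $j<N^L$;
- $s$, $p$ and $z$ are positive integer multiples of $1/D$, none exceeding $D$;
- neither $s$ nor $P(\nu z+\gamma)$ is an integer.

**Proposition 3.1.** *There is a fully connected Floor-ReLU architecture with width $\max\{d+1,2N+3\}$ and depth $L+10$, depending only on $d,N,L$, with the following property. For either scheme, any constants, any $n$ and any $\varepsilon\in(0,1)$, there are $\theta_0$ and $\eta_0,\delta>0$ such that, whenever $\tau$ is admissible and $|\eta/\eta_0-\tau|<\delta$, the function $\phi(\cdot;\theta_t)$ is uniformly within $\varepsilon$ of the prediction of the scheme, for every data sequence and all $t\le n$.*

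*Moreover, $\theta_0$ and $\eta_0$ are rational, with bit length polynomial in $n$, $\log(1/\varepsilon)$ and the total bit length of the constants. The conclusion persists if each update is rounded to polynomially many binary places.*

*Proof of Theorem 1.1.*

**Step 1: Set up.** Let $P\ge1/\varepsilon$ be a multiple of $Q-1$, and put $\mathcal V=\{(k+\frac12)/P:0\le k<P\}$. Then $\mathcal V\cap\mathcal Y=\emptyset$, and each point of $[0,1]$ is within $\varepsilon/2$ of $\mathcal V$. It is enough to reproduce, within $\varepsilon/2$, the $\mathcal V$-valued rules on histories of length at most $n$. There are finitely many of them. Extend each by $A_\emptyset\equiv\frac1{2P}$, and take

$$a=1,\qquad b=\gamma=0,\qquad s_0=nQ+\tfrac1{4P}.$$

Fix such a rule $A$. For $h'=(h,m,y)$, define

$$r_{h'}=A_h(m)-y\ne0,\qquad \bar s_{h'}=\bar s_h-(Q-1)r_{h'},\qquad \bar s_\emptyset=s_0 .$$

Each $\bar s_h$ is a positive odd multiple of $\frac1{4P}$, so it is not an integer. Define the *tag* $k_h=\lfloor\bar s_h\rfloor\bmod Q$ and the address $j(h,m)=m+Mk_h<N^L$. Since

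$$\lfloor\bar s_{h'}\rfloor=\lfloor\bar s_h-(Q-1)A_h(m)\rfloor+(Q-1)y,$$

the label $y$ is determined by $h$, $m$ and $k_{h'}$.

**Step 2: Separate the histories by monomials.** Treat $\tau$ and $c=(c_j)$ as variables. Starting from $p_\emptyset=1$ and $s_\emptyset=s_0$, define polynomials with rational coefficients by

$$p_{h'}=p_h-\tau r_{h'}c_{j(h,m)}p_h^2,\qquad s_{h'}=s_h-\tau(Q-1)r_{h'}p_h^3,\qquad z_{h,m}=c_{j(h,m)}p_h^3 .$$

Let $|h|=t\ge1$, and let $j_1,\dots,j_t$ be the addresses used in the steps of $h$. All residuals are nonzero. By induction, $p_h$ has a single term of highest degree in $c$, namely a nonzero multiple of $\tau^{2^t-1}\prod_ic_{j_i}^{2^{t-i}}$. Therefore

$$\zeta_{h,m}(c):=\partial_\tau z_{h,m}(1,c)$$

also has a single term of highest degree, and its monomial is

$$c_{j(h,m)}\prod_{i=1}^tc_{j_i}^{\,3\cdot2^{t-i}}.$$

This monomial determines $(h,m)$. Indeed, $c_{j(h,m)}$ is the only variable whose exponent is not divisible by $3$. Remove one factor of it and divide all exponents by $3$. Their binary expansions then give $t$ and $j_1,\dots,j_t$. The addresses give all the cells and the tags of all prefixes of $h$, including $h$ itself. By Step 1, the tags give the labels one after another.

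It follows that the polynomials $\zeta_{h,m}$ with $1\le|h|\le n$ are linearly independent over $\mathbb Q$. In a nontrivial relation, the leading monomial of a member of maximal degree could not cancel.

**Step 3: Choose the learning rate.** At $(\tau,c)=(1,0)$ we have $p_h=1$ and $s_h=\bar s_h$. Hence there is $\rho\in(0,1)$ such that, for $1<\tau<1+\rho$ and $0<c_j<\rho$,

$$p_h>0,\qquad s_h\notin\mathbb Z,\qquad\lfloor s_h\rfloor=\lfloor\bar s_h\rfloor\tag{4}$$

for all rules and histories. Fix algebraically independent numbers $c_j\in(0,\rho)$. By Step 2, the vector $\zeta=(\zeta_{h,m}(c))$ has rationally independent entries for every rule.

By Kronecker's theorem and compactness, there is $u_1$ such that $\{u\zeta:0<u\le u_1\}$ comes within $\frac1{4P}$ of every point of the torus in the maximum norm. One $u_1$ works for all of the finitely many rules. Uniformly for $0<u\le u_1$, Taylor's formula gives

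$$\nu z_{h,m}(1+u/\nu,c)=\nu z_{h,m}(1,c)+u\,\zeta_{h,m}(c)+\mathcal O(1/\nu).$$

Thus, for all sufficiently large $\nu$, every rule $A$ has some $\tau_A\in(1,1+\rho)$ with

$$\operatorname{dist}\big(\nu z_{h,m}(\tau_A,c)-A_h(m),\ \mathbb Z\big)<\frac1{2P}\tag{5}$$

for all $m$ and $1\le|h|\le n$. For the empty history, $z_{\emptyset,m}=c_m$. Kronecker's theorem applied to $c$ gives arbitrarily large $\nu$ for which (5) also holds at $h=\emptyset$. Fix one such $\nu$.

Only finitely many strict inequalities are involved. We may therefore move $c$, $\nu$ and all $\tau_A$ to rational values while keeping (4) and (5).

**Step 4: Pass to the network.** Inequality (5) says that $P\nu z_{h,m}\notin\mathbb Z$ and $\mathcal R(z_{h,m})=A_h(m)$. By (4) and induction, the cubic scheme with $\tau=\tau_A$ is in state $(s_h,p_h)$ after history $h$, and it predicts $A_h$.

Let $D$ be a sufficiently large common denominator of all $s_h$, $p_h$ and $z_{h,m}$, over all rules. Then every $\tau_A$ is admissible, and none of the constants depends on $A$. Proposition 3.1 with accuracy $\varepsilon/2$ proves the theorem. ∎

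### 3.3 Proof of Theorem 1.4

We use the linear scheme. The point is that a matrix of rank one, reduced modulo one, can approximate any symmetric matrix.

**Step 1: Set up.** Let $a=2^{n+3}$, $b=-a/2$ and $s_0=1/2$, so that $j=m$ throughout. Let $P$ be the least multiple of $2(Q-1)$ with $P\ge a^2/\varepsilon$. Put

$$B=aP^2,\qquad e_m=1+m+2Mm^2,\qquad E=2e_{M-1},$$

$$\nu=PB^E,\qquad D=PB^{2E},\qquad\gamma=\tfrac12+\tfrac1{2PD}.$$

Take $c_m=B^{-e_m}$ for $m<M$, and $c_j=1$ otherwise. These constants have polynomial bit length and do not depend on $\kappa$.

**Step 2: Write the kernel into the learning rate.** The sum $e_m+e_{m'}$ determines $m+m'$ and $m^2+m'^2$, and hence the unordered pair $\{m,m'\}$. So the exponents in

$$\tau=1+\sum_{m\le m'}\big(\lfloor P\kappa(m,m')\rfloor\bmod B\big)\,B^{e_m+e_{m'}-1-E}$$

are distinct negative integers, and $\tau\in[1,2)$. Reading this expansion in base $B$ gives

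$$B^E\tau c_mc_{m'}\equiv\frac{\tilde\kappa(m,m')}{aP}\pmod1\qquad\text{for some }\tilde\kappa\text{ with }|\tilde\kappa-\kappa|\le1/P.\tag{6}$$

Each residual $r_i$ is an integer multiple of $1/P$ with $|r_i|\le a$. After examples in the cells $m_1,\dots,m_t$, we have $p=1-\tau\sum_{i\le t}r_ic_{m_i}$, and $|p-1|\le2na/B<1$. Both $p$ and $z=c_mp$ are multiples of $1/D$. Also, $P(\nu z+\gamma)$ is an odd multiple of $\frac1{2D}$. Hence $\tau$ is admissible.

**Step 3: Estimate the error.** Put $g_t=-\sum_{i\le t}r_i\tilde\kappa(\cdot,m_i)$. Since $\nu c_m$ and $Pr_i$ are integers, (6) gives $\nu z\equiv g_t(m)/a\pmod 1$. Therefore

$$|\mathcal R(z)-g_t(m)|\le a/P\qquad\text{whenever }\|g_t\|_\infty\le a/4 .$$

By (3), $\|f_t\|_\infty\le2^t-1$. Let $\Delta_t=\|g_t-f_t\|_\infty$. If $\Delta_{t-1}\le1$, then $\|g_{t-1}\|_\infty\le a/4$, and comparing the two updates gives

$$\Delta_t\le\Delta_{t-1}+(\Delta_{t-1}+a/P)+a/P.$$

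By induction, $\Delta_t\le(2^t-1)\,2a/P\le\varepsilon/4$. The scheme therefore predicts $f_t$ within $\varepsilon/2$. Proposition 3.1 with accuracy $\varepsilon/2$ and $\eta=\tau\eta_0$ proves the theorem. ∎

## 4 Proof of Proposition 3.1

We first need a table lookup that is stable under small changes of its weights. Call a neuron *regular* if its input is not a breakpoint of its activation function. This means a nonzero input for ReLU and a noninteger input for Floor.

**Lemma 4.1.** *There is a Floor-ReLU architecture with width $2N+2$ and depth $L+2$ with the following property. For any positive rationals $c_0,\dots,c_{N^L-1}$, some rational weights of polynomial bit length map each $j\in\{0,\dots,N^L-1\}$ to $c_j$, with all neurons regular.*

*Proof.* Write $c_j=C_j/C$ with positive integers $C_j$ and $C$. Put $B=1+\max_jC_j$ and $Z=\frac12+\sum_jC_jB^j$. Define

$$q_\ell=\lfloor j/N^\ell\rfloor,\qquad j_\ell=q_\ell-Nq_{\ell+1},\qquad g_\ell=\tfrac14B^{-(j\bmod N^\ell)}.$$

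For $0\le\ell\le L$, we arrange that layer $\ell+1$ contains $q_\ell$ and $q_{\ell+1}$, and that $g_\ell$ is an affine function of this layer.

The first layer consists of $\lfloor j+\frac12\rfloor$ and $\lfloor(j+\frac12)/N\rfloor$, and $g_0=\frac14$. For $0\le\ell<L$, layer $\ell+2$ consists of $\lfloor q_{\ell+1}+\frac12\rfloor$, $\lfloor(q_{\ell+1}+\frac12)/N\rfloor$, and the $2N$ ReLU neurons in

$$\sigma(j_\ell-k+\tfrac12+g_\ell)-\sigma(j_\ell-k+\tfrac12)=g_\ell\,\mathbf 1_{\{j_\ell\ge k\}},\qquad k=0,\dots,N-1.$$

The number $g_{\ell+1}=g_\ell B^{-j_\ell N^\ell}$ is a fixed linear combination of these differences.

Since $4g_L=B^{-j}$, layer $L+2$ can compute the two Floor values in

$$C_j=\lfloor ZB^{-j}\rfloor-B\lfloor ZB^{-j-1}\rfloor .$$

The output is $C_j/C$. All neurons are regular because $0<g_\ell\le\frac14$ and $Z\notin\mathbb Z$. ∎

*Proof of Proposition 3.1.* The word "polynomial" refers to the quantities listed in the proposition.

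**Step 1: Construct the network.** Each hidden layer $\ell$ has one distinguished ReLU neuron $v_\ell$. Four weights are named $s,p_1,p_2,p_3$, with initial values $s_0,1,1,1$. Connections that are not displayed start at zero.

| Layer | Input of $v_\ell$ | Other neurons |
|---|---|---|
| $1$ | $1$ | the $d$ entries of $[x]$ |
| $2$ | $sv_1$ | $m=\lfloor\sum_iK^{i-1}[x]_i+\frac12\rfloor$ |
| $3$ | $v_2$ | $\lfloor m+\frac12\rfloor,\ \lfloor v_2\rfloor,\ \lfloor v_2/Q\rfloor,\ \lfloor Dv_2+\frac12\rfloor$ |
| $4$ | $1+(Q-1)\big(v_3-\lfloor Dv_2+\frac12\rfloor/D\big)$ | first layer of the lookup |
| $5,\dots,L+5$ | $v_{\ell-1}$ | remaining layers of the lookup |
| $L+6$ | $c_j+v_{L+5}-1$ | none |
| $L+6+i$, for $i=1,2,3$ | $p_iv_{L+5+i}$ | none |
| $L+10$ | $z:=v_{L+9}$ | $\lfloor P(\nu z+\gamma)\rfloor,\ \lfloor\nu z+\gamma\rfloor,\ \lfloor Dz+\frac12\rfloor$ |

The lookup is the network of Lemma 4.1, with input $j=m+M(\lfloor v_2\rfloor-Q\lfloor v_2/Q\rfloor)$. The output is the following affine function of the last layer:

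$$\phi=\mathcal R(z)+v_{L+10}-\lfloor Dz+\tfrac12\rfloor/D .$$

The width and depth are as claimed.

**Step 2: Train only the selected weights.** Select $s,p_1,p_2,p_3$ for the cubic scheme, and only $p_1$ for the linear scheme. Let $\bar\vartheta_t$ be the full parameter vector when only the selected weights are trained, at an admissible rate $\tau$.

A state $(s,p)$ is represented by $p_1=p_2=p_3=p$ in the cubic scheme, and by $p_1=p$, $p_2=p_3=1$ in the linear scheme. In each reachable state, admissibility gives

$$v_4=1,\qquad z=c_jp_1p_2p_3,\qquad\phi=\mathcal R(z).$$

It also shows that all neurons are regular, except possibly the Floor neurons of the first layer. The derivatives pass through the neurons $v_\ell$ only, so

$$\partial_s\phi=(Q-1)p_1p_2p_3,\qquad\partial_{p_i}\phi=c_j\prod_{k\ne i}p_k .$$

By induction, $\bar\vartheta_t$ follows the scheme exactly.

**Step 3: Establish local stability.** Write $G_t(\vartheta)=(\phi(x_t;\vartheta)-y_t)\nabla\phi(x_t;\vartheta)$. Its entries for parameters entering Floor neurons vanish identically, so those parameters never change.

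At $\bar\vartheta_t$, all parameters are rationals of polynomial bit length. The same holds for the inputs of all neurons other than the first-layer Floor neurons. By regularity, these inputs are at distance at least $2^{-\mathrm{poly}}$ from the breakpoints.

Now fix $x$. Replace each Floor neuron by its value at $(x,\bar\vartheta_t)$, and each ReLU by the identity or zero according to its state there. Every neuron input and the output become polynomials in the parameters, of degree at most $L+11$. These polynomials and their first two derivatives are bounded by $2^{\mathrm{poly}}$ within distance $1$ of $\bar\vartheta_t$.

Induction on the layers now gives an integer $\Lambda\ge2$ of polynomial bit length, independent of $\tau$, $t$, $x$ and the data, with the following property. On the set of $\vartheta$ that satisfy $\|\vartheta-\bar\vartheta_t\|_\infty\le1/\Lambda$ and have unchanged first-layer Floor parameters, the network agrees with its polynomial version. On this set, $\phi$ and $G_{t+1}$ are bounded by $\Lambda$ and are $\Lambda$-Lipschitz.

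**Step 4: Train all parameters.** Let $\delta=\varepsilon\Lambda^{-1}(5\Lambda)^{-n}$, and let $\lambda$ be the least positive integer with $3\lambda^{-2}\le\delta$. In the cubic scheme, assign the factors $\lambda,\lambda^3,\lambda^2,\lambda$ to the neurons $v_1,v_{L+6},v_{L+7},v_{L+8}$. In the linear scheme, assign the factor $\lambda$ to $v_{L+6}$ only.

Let $S$ be the diagonal matrix that multiplies the incoming weights and the bias of each such neuron by its factor, and divides its outgoing weights by that factor. Positive homogeneity of ReLU gives

$$\phi(x;S\vartheta)=\phi(x;\vartheta),\qquad SG_t(S\vartheta)=G_t(\vartheta).$$

Put $\theta_0=S\bar\vartheta_0$ and $\eta_0=\lambda^{-2}$. Neither depends on $\tau$, and both have polynomial bit length. In the coordinates $\vartheta_t=S^{-1}\theta_t$, iteration (1) reads

$$\vartheta_t=\vartheta_{t-1}-\eta S^{-2}G_t(\vartheta_{t-1}).$$

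Suppose $|\eta/\eta_0-\tau|<\delta$. On the selected weights, $S$ has entry $1/\lambda$, so their rate is within $\delta$ of $\tau$. The only other entry of $S$ that can be below $1$ belongs to the weight from $v_1$ to the Floor neuron of layer $2$, whose gradient is zero. All remaining parameters have rate at most $\eta\le\delta$.

Rounding the entries of an update to multiples of some $2^{-k}\le\delta/\lambda$ preserves the zero entries and changes $\vartheta_t$ by at most $\delta$. With or without this rounding, $\Delta_t=\|\vartheta_t-\bar\vartheta_t\|_\infty$ satisfies

$$\Delta_t\le(1+2\Lambda)\Delta_{t-1}+(\Lambda+1)\delta\qquad\text{whenever }\Delta_{t-1}\le1/\Lambda .$$

Since $\Delta_0=0$, induction gives $\Delta_t\le(5\Lambda)^t\delta\le\varepsilon/\Lambda$ for $t\le n$. By Step 3, $|\phi(x;\theta_t)-\phi(x;\bar\vartheta_t)|\le\varepsilon$ for all $x$. ∎

The proof also shows that the loss is smooth near $\theta_{t-1}$ unless $x_t$ lies on a boundary between cells. Apart from this case, (1) uses the classical gradient.

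## 5 Proof of Theorem 1.2

As $\eta$ grows, the phases inside the two sine neurons rotate on a hierarchy of scales. The next lemma, a variant of the classical averaging construction of invariant measures, treats one scale at a time. The notation of this section is independent of Sections 3.2 to 4.

**Lemma 5.1.** *Let $\Theta_1,\dots,\Theta_r$ be $C^1$ maps from $[1,\infty)$ to tori, and suppose that, as $\eta\to\infty$,*

$$\frac{d\Theta_k}{d\eta}=\eta^{e_k}\big(F_k(\Theta_1,\dots,\Theta_{k-1})+o(1)\big),$$

*where each $F_k$ is continuous and $0\le e_1<\dots<e_r$. Let $\mathbb P$ be any subsequential weak limit, as $T\to\infty$, of the law of $(\Theta_1,\dots,\Theta_r)$ for $\eta$ uniform on $[1,T]$. Under $\mathbb P$, for all $k$ and $s\ge0$, the vector $(\Theta_1,\dots,\Theta_{k-1},\Theta_k+sF_k)$ has the same law as $(\Theta_1,\dots,\Theta_k)$.*

*Proof.* Put $\tilde\eta=\eta+s\eta^{-e_k}$. Between $\eta$ and $\tilde\eta$, each $\Theta_i$ with $i<k$ moves by $o(1)$. Hence $\Theta_k$ moves by $sF_k+o(1)$. Since $\tilde\eta-\eta$ is bounded and $d\tilde\eta/d\eta\to1$, replacing $\eta$ by $\tilde\eta$ changes the average of any bounded function over $[1,T]$ by $o(1)$. Apply this to continuous functions of $(\Theta_1,\dots,\Theta_k)$. ∎

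*Proof of Theorem 1.2.* There are countably many triples $(K,Q,n)$, so we may fix one.

**Step 1: Compute the speeds.** Identify the cells with the vectors $\xi=([x],1)$. Any two such vectors have positive inner product. Let $(u_h,w_h,b_h)$ be the parameters after history $h$. They are smooth functions of $\eta$. Define the *inner* and *outer phases*, taken modulo $2\pi$, by

$$\psi_h(\xi)=u_h\cdot\xi,\qquad\Phi_h(\xi)=w_h\sin\psi_h(\xi)+b_h.$$

The prediction is $\sin\Phi_h(\xi)$. Put $\rho_y(\Phi)=(\sin\Phi-y)\cos\Phi$. For $h'=(h,\zeta,y)$, and with $\rho=\rho_y(\Phi_h(\zeta))$, iteration (1) gives

$$\begin{aligned}
\psi_{h'}(\xi)&=\psi_h(\xi)-\eta\rho\,w_h\cos\psi_h(\zeta)\,(\zeta\cdot\xi),\\
w_{h'}&=w_h-\eta\rho\sin\psi_h(\zeta),\qquad b_{h'}=b_h-\eta\rho .
\end{aligned}\tag{7}$$

Define trigonometric polynomials in the phases by $W_\emptyset=0$ and

$$W_{h'}=W_h-\rho\sin\psi_h(\zeta),\qquad\beta_{h'}(\xi)=W_{h'}\,\alpha_{h'}(\xi)\cos\psi_{h'}(\xi),$$

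$$\alpha_{h'}(\xi)=-(\zeta\cdot\xi)\cos\psi_h(\zeta)\times\begin{cases}w_\emptyset\,\rho_y(\Phi_\emptyset(\zeta)),&h=\emptyset,\\ W_h\,\beta_h(\zeta)\,\rho_y'(\Phi_h(\zeta)),&h\ne\emptyset.\end{cases}$$

Then $w_h=w_\emptyset+\eta W_h$. With a dot denoting $d/d\eta$, we claim that, for $|h|=t\ge1$,

$$\dot w_h,\dot b_h=\mathcal O(\eta^{3t-3}),\qquad\dot\psi_h=\eta^{3t-3}\big(\alpha_h+\mathcal O(\eta^{-1})\big),\qquad\dot\Phi_h=\eta^{3t-2}\big(\beta_h+\mathcal O(\eta^{-1})\big).$$

The last estimate follows from the others, because $\dot\Phi_h=w_h\dot\psi_h\cos\psi_h+\dot w_h\sin\psi_h+\dot b_h$. For $t=1$ the others are immediate from (7). To pass from $t$ to $t+1$, differentiate (7). We get $\dot w_{h'},\dot b_{h'}=\mathcal O(\eta^{3t-1})$. In $\dot\psi_{h'}$, the term containing $\dot\Phi_h$ equals $\eta^{3t}(\alpha_{h'}+\mathcal O(\eta^{-1}))$, and all other terms are $\mathcal O(\eta^{3t-1})$. This proves the claim.

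Group the phases into blocks in this order: inner phases at time $1$, outer phases at time $1$, inner phases at time $2$, and so on up to time $n$. The leading coefficient of the speed of each block, $\alpha$ or $\beta$, depends only on earlier blocks. So Lemma 5.1 applies with exponents $0,1,3,4,\dots,3n-2$.

**Step 2: Choose the initialization.** Consider two conditions on the phases up to time $t$.

- $(\mathrm I_t)$: For each $h$ of length $t$, the numbers $e^{\mathrm i\psi_h(\xi)}$, as $\xi$ ranges over the cells, are rationally independent.
- $(\mathrm{II}_t)$: For histories of length $t+1$, all $W_{h'}$ and $\alpha_{h'}(\xi)$ are nonzero, and $|\alpha_{h'}(\xi)|\ne|\alpha_{h''}(\xi')|$ whenever $h'\ne h''$.

Both hold at $t=0$ for almost every initialization. For $(\mathrm I_0)$, each nontrivial rational combination of the functions $e^{\mathrm iu\cdot\xi}$ is a nonzero analytic function of $u$.

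For $(\mathrm{II}_0)$, almost every $(u,w)$ has two properties: $w\sin(u\cdot\zeta)\cos(u\cdot\zeta)\ne0$ for all $\zeta$, and the numbers $\gamma_\zeta=w\sin(u\cdot\zeta)$ are distinct modulo $\pi/2$. For such $(u,w)$, the functions

$$b\mapsto\rho_y(b+\gamma_\zeta)=\tfrac12\sin(2b+2\gamma_\zeta)-y\cos(b+\gamma_\zeta)$$

are nonzero and pairwise nonproportional. Hence $(\mathrm{II}_0)$ holds for almost every $b$.

Fix an initialization satisfying both conditions, and let $\mathbb P$ be any limit law as in Lemma 5.1.

**Step 3: Move the inner phases.** Suppose that $t<n$ and that $(\mathrm I_t)$ and $(\mathrm{II}_t)$ hold $\mathbb P$-almost surely. We show that, almost surely, $(\mathrm I_{t+1})$ holds and the numbers $\beta_{h'}(\xi)$ with $|h'|=t+1$ are rationally independent.

Fix a point of the support of $\mathbb P$ that satisfies $(\mathrm I_t)$ and $(\mathrm{II}_t)$. Divide the pairs $(h',\xi)$ into classes according to the value of $|\alpha_{h'}(\xi)|$. Within a class, $h'=(h,\zeta,y)$ is fixed by $(\mathrm{II}_t)$. Since inner products are positive, $\zeta\cdot\xi$ and $\alpha_{h'}(\xi)$ are fixed too.

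By (7), the difference $\psi_{h'}(\xi)-\psi_h(\xi)$ depends on $\xi$ only through $\zeta\cdot\xi$. This holds for every $\eta$, and hence on the support of $\mathbb P$. So, by $(\mathrm I_t)$, the numbers $e^{\mathrm i\psi_{h'}(\xi)}$ within one class are rationally independent.

Now replace every $\psi_{h'}(\xi)$ by $\psi_{h'}(\xi)+s\alpha_{h'}(\xi)$. A nontrivial rational combination of the $\beta_{h'}(\xi)$ becomes

$$\sum_{\text{classes}}W\alpha\,\operatorname{Re}\big(Ce^{\mathrm is\alpha}\big).$$

Here every $W\alpha$ is nonzero, the values $|\alpha|$ are distinct, and $C\ne0$ for at least one class. This is a nonzero analytic function of $s$. The same reasoning applies to nontrivial rational combinations of the numbers $e^{\mathrm i\psi_{h'}(\xi)}$.

So our assertion fails for at most countably many $s$. By Lemma 5.1, its probability of failure is the same for every $s\ge0$. Integrating over $s\in[0,1]$ shows that this probability is zero.

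**Step 4: Move the outer phases.** Let $\Phi$ be the block of outer phases at time $t+1$, and let $\beta=(\beta_{h'}(\xi))$. Take a nonzero integer vector $q$ and a bounded measurable function $g$ of the earlier blocks. Lemma 5.1 gives

$$\mathbb E\big[g\,e^{\mathrm iq\cdot\Phi}\big]=\mathbb E\big[g\,e^{\mathrm iq\cdot\Phi}e^{\mathrm is\,q\cdot\beta}\big]\qquad\text{for all }s\ge0 .$$

By Step 3, $q\cdot\beta\ne0$ almost surely. Averaging over $s\in[0,R]$ and letting $R\to\infty$ shows that the left side is zero. Thus $\Phi$ is uniform on its torus and independent of all earlier blocks.

It remains to verify $(\mathrm{II}_{t+1})$. Condition on the earlier blocks. By Step 3, all $\beta_{h'}(\zeta)$ are nonzero, and hence so are all $W_{h'}$ and $\cos\psi_{h'}(\zeta)$. Let $h''=(h',\zeta,y)$.

As a function of $\Phi$, the trigonometric polynomial $W_{h''}$ is nonzero, since it equals $W_{h'}$ when $\Phi_{h'}(\zeta)=\pi/2$. Each $\alpha_{h''}(\xi)$ is a nonzero constant times

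$$\rho_y'(\Phi_{h'}(\zeta))=\cos2\Phi_{h'}(\zeta)+y\sin\Phi_{h'}(\zeta).$$

For different $h''$ these functions of $\Phi$ are nonproportional. So $(\mathrm{II}_{t+1})$ fails only on a null set of the torus, and the induction continues.

**Step 5: Conclude.** Under every limit law $\mathbb P$, the outer phases at times $1,\dots,n$ are independent and uniform. By compactness, their joint law converges to the uniform law as $T\to\infty$. This proves the first assertion.

The set defined by the inequalities $|\sin\Phi_h(\xi)-A_h(\xi)|\le\varepsilon$ has a null boundary. Hence the corresponding learning rates have density

$$\prod_{1\le|h|\le n}\ \prod_\xi\ \Pr\big(|\sin U-A_h(\xi)|\le\varepsilon\big)>0 .\qquad∎$$

## 6 Conclusion

Super approximation power extends from functions to learning algorithms. From one initialization, SGD on a Floor-ReLU network with $\mathcal O(\log(QK^d))$ neurons reproduces any learning rule at a suitable learning rate. With sine activations, a fixed network and a random initialization suffice, while ReLU networks need exponential size. For kernel rules, which include a rule with error exponentially small in the depth, training takes polynomial time.

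Two questions remain open. One is whether such results hold for unrounded real labels. The other is whether polynomial precision can be combined with a random initialization.

## References

Abbe, E., Kamath, P., Malach, E., Sandon, C., and Srebro, N. (2021). On the power of differentiable learning versus PAC and SQ learning. arXiv:2108.04190.

Abbe, E. and Sandon, C. (2020). Poly-time universality and limitations of deep learning. arXiv:2001.02992.

Bartlett, P., Maiorov, V., and Meir, R. (1998). Almost linear VC-dimension bounds for piecewise polynomial networks. *Neural Computation*, 10.

Cheng, Z., Wang, L.-L., and Wang, Z. (2026). Arbitrary-accuracy neural approximation with optimal neuron count and optimal bit complexity. arXiv:2609.35628.

DeVore, R., Howard, R., and Micchelli, C. (1989). Optimal nonlinear approximation. *Manuscripta Mathematica*, 63.

Goel, S., Kakade, S., Kalai, A. T., and Zhang, C. (2022). Recurrent convolutional neural networks learn succinct learning algorithms. arXiv:2209.00735.

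Goldberg, P. and Jerrum, M. (1995). Bounding the Vapnik-Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*, 18.

Li, B., Shen, Z., Yang, H., and Zhang, S. (2026). Optimal tradeoffs between network size and parameter magnitude in neural approximation and minimax regression. arXiv:2609.25710.

Lubin, M., Vielma, J. P., and Zadik, I. (2022). Mixed-integer convex representability. *Mathematics of Operations Research*, 47.

Neyshabur, B., Salakhutdinov, R., and Srebro, N. (2015). Path-SGD: Path-normalized optimization in deep neural networks. *Advances in Neural Information Processing Systems*, 28.

Sharma, D. (2026). Computational complexity of data-driven configuration for integer programming, clustering, and learning algorithms. arXiv:2611.41887.

Shen, Z., Yang, H., and Zhang, S. (2020a). Deep network with approximation error being reciprocal of width to power of square root of depth. arXiv:2006.12231.

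Shen, Z., Yang, H., and Zhang, S. (2020b). Neural network approximation: Three hidden layers are enough. arXiv:2010.14075.

Welper, G. (2020). Universality of gradient descent neural network training. arXiv:2007.13664.

Yarotsky, D. (2021). Elementary superexpressive activations. arXiv:2102.10911.

Yarotsky, D. (2023). Structure of universal formulas. arXiv:2311.03910.

Yarotsky, D. (2024). Learnability of high-dimensional targets by two-parameter models and gradient flow. arXiv:2402.17089.

Zhang, S., Shen, Z., and Xu, Y. (2026). Layer-wise geometric approximation rates for deep networks. arXiv:2604.20219.
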